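# BIAS ROBUST ESTIMATION OF SCALE AND SCATTER WITH UNKNOWN LOCATION

Claude

*Autonomous unpublished manuscript*

We study the maximum asymptotic bias of dispersion estimates over ε-contamination neighborhoods when the location is unknown. Martin and Zamar found the minimax M-estimate of scale for a fixed ε. Here all functionals are allowed to compete. For an even unimodal model we characterize the attainable bounds on the explosion and implosion curves. When log|X| also has a positive, strictly log-concave density, we construct one Fisher consistent estimate that minimizes the ratio of these curves for every ε < 0.5 at once. We then consider the multivariate normal model with unknown mean. For ε ≤ 0.05, and for all ε above an absolute constant ε₁ < 0.5, the minimax bias of a scatter matrix in its worst direction is exactly the univariate one, in every dimension. It is attained by an affine equivariant estimate that depends on ε. For the remaining ε the multivariate minimax logarithmic bias is determined only within a factor of two. Uniform finite sample bounds are given for both estimates.

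*Key words and phrases.* Minimax bias, scale, scatter matrix, Shorth, hypercontractivity.

## 1. Introduction

Huber (1964) showed that, at a symmetric unimodal model, the median has the smallest maximum bias among all translation equivariant estimates of location. No particular form is imposed on its competitors, and the same estimate is optimal for every fraction of contamination.

The corresponding theorem for scale, due to Martin and Zamar (1993), has neither feature. Its setting is the following.

ASSUMPTION 0. The known distribution $F_0$ has a density $f_0$ that is even and nonincreasing on $[0,\infty)$.

Write $F_{\mu,s}(x)=F_0((x-\mu)/s)$. The observations are independent, and for some unknown $\mu$ and $s$ their distribution lies in

$$\mathcal F_\varepsilon(\mu,s)=\{(1-\varepsilon)F_{\mu,s}+\varepsilon H:\ H\text{ any distribution}\},\qquad 0\le\varepsilon<0.5. \tag{1}$$

Their Theorem 5 states that, for a given ε, an S-estimate with a jump score function is minimax among M-estimates of scale with general location. Such an estimate is a multiple of the length of the shortest interval holding a fraction $q$ of the data, and the best $q$ changes with ε. The Shorth [Rousseeuw and Leroy (1988)], which has $q=0.5$, is a good compromise.

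We strengthen this theorem in two directions. In both, the competitors are arbitrary functionals.

First, we treat all ε together. Under a monotone likelihood ratio condition, one explicit estimate minimizes the ratio of the largest to the smallest asymptotic value for every ε. Its bias curves are the only ones with this property, up to a constant factor. This identifies the generalized bias criteria that admit an estimate minimax for every ε.

Second, we pass from scale to scatter at the normal model, with the location still unknown. For ε ≤ 0.05 and for ε near 0.5, one matrix estimates the scales of all projections, each with the bias that is minimax for a single projection. Neither the dimension nor the unknown mean costs anything.

The paper proceeds as follows. Section 2 describes the attainable bias curves, and Section 3 constructs the estimate that is optimal for every ε. Section 4 treats scatter matrices. Section 5 gives finite sample bounds, and Section 6 states what remains open. All proofs are in Section 7.

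Our lower bounds use Huber's two-point argument, which was developed for general models by Donoho and Liu (1988) and He and Simpson (1993); see also Riedel (1991). We do not claim its sharpness for one real parameter at one fixed ε as new. Martin and Zamar (1989) treat M-estimates of scale for positive variables. For scatter with known location, Adrover (1998) proved that Tyler's estimate is minimax among M-estimates, and Adrover and Ruiz (2025) computed the maximum bias of the deepest scatter matrix, which breaks down at 1/3. Chen, Gao and Ren (2018) obtained the minimax rate in operator norm, up to constants. We know of no earlier exact minimax bias over all estimates of scatter with unknown location.

## 2. Generalized bias and attainable bias curves

A *scale functional* is any map $S$ from distributions to $[0,\infty]$. We call it *equivariant* if it is translation invariant and scale equivariant. Its explosion and implosion curves are

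$$S^+(\varepsilon)=\sup S(F)/s,\qquad S^-(\varepsilon)=\inf S(F)/s, \tag{2}$$

with extrema over all $\mu$, $s$ and $F\in\mathcal F_\varepsilon(\mu,s)$.

Following Martin and Zamar (1993), the *maximum generalized bias* is

$$\overline B_S(\varepsilon)=\max\{L_1[S^-(\varepsilon)],\,L_2[S^+(\varepsilon)]\}.$$

The losses are continuous. We take $L_1$ strictly decreasing from ∞ to 0 on $(0,1]$, $L_2$ strictly increasing from 0 to ∞ on $[1,\infty)$, and both zero elsewhere. We also use the *spread*

$$W_S(\varepsilon)=\log[S^+(\varepsilon)/S^-(\varepsilon)],$$

taken to be infinite unless $0<S^-\le S^+<\infty$. The spread does not depend on the consistency constant. Half of it is the maximum logarithmic bias of the best multiple of $S$.

For $\alpha,\beta\in[0,0.5)$ put

$$K(\alpha,\beta)=\sup\Big\{k>0:\int\max\{(1-\alpha)f_0(x),\,(1-\beta)k^{-1}f_0(x/k)\}\,dx\le1\Big\}. \tag{3}$$

We have $1\le K<\infty$, because the integral tends to $2-\alpha-\beta$ as $k\to\infty$.

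THEOREM 1. *Let Assumption 0 hold, and let $l,u$ be positive finite functions on a set $E\subset[0,0.5)$. There is a functional with $S^-\ge l$ and $S^+\le u$ on $E$ if and only if*

$$u(\alpha)\ge K(\alpha,\beta)\,l(\beta)\qquad\text{for all }\alpha,\beta\in E. \tag{4}$$

*The functional can be chosen equivariant.*

Taking $E=\{\varepsilon\}$ shows that the minimum spread is

$$\delta(\varepsilon)=\log K(\varepsilon,\varepsilon).$$

The minimax generalized bias is therefore

$$B^*(\varepsilon)=L_1(b_\varepsilon)=L_2(b_\varepsilon e^{\delta(\varepsilon)}),$$

where the second equality defines $b_\varepsilon\in[e^{-\delta(\varepsilon)},1]$. A functional attains $B^*(\varepsilon)$ exactly when $S^-(\varepsilon)=b_\varepsilon$ and $S^+(\varepsilon)=b_\varepsilon e^{\delta(\varepsilon)}$.

## 3. One estimate for every fraction of contamination

The next condition holds for the normal, logistic, Laplace and Student distributions.

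ASSUMPTION 1. Under $F_0$, $\log|X|$ has a positive and strictly log-concave density $g$ on the real line.

Let $G$ be the distribution function of $g$. For $0\le t<0.5$ define $y_t\le x_t$ and $q_t$ by

$$g(x_t)=g(y_t),\qquad q_t=(1-t)G(x_t)=t+(1-t)G(y_t), \tag{5}$$

with $x_0=y_0$ the mode of $g$. These functions are continuous, $x_t$ increases, $y_t$ decreases, and $t<q_t<1-t$. Put

$$u_*(\varepsilon)=\exp\int_0^\varepsilon\frac{G(x_t)}{(1-t)g(x_t)}\,dt,\qquad l_*(\varepsilon)=\exp\Big\{-\int_0^\varepsilon\frac{1-G(y_t)}{(1-t)g(y_t)}\,dt\Big\}. \tag{6}$$

Let $R_q(F)$ be half the length of the shortest closed interval with $F$-probability at least $q$. Set $R_q(F_0)=\infty$ for $q\ge1$. With $\mathcal Q=\{q_t:0\le t<0.5\}$, our estimate is

$$S_*(F)=\inf_{0\le\alpha<0.5}\ u_*(\alpha)\sup_{q\in\mathcal Q}\frac{R_q(F)}{R_{q/(1-\alpha)}(F_0)}. \tag{7}$$

It combines the jump S-estimates and does not involve ε.

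THEOREM 2. *Let Assumptions 0 and 1 hold.*

(a) *$S_*$ is equivariant and Fisher consistent. For every $\varepsilon\in[0,0.5)$,*

$$S_*^+(\varepsilon)=u_*(\varepsilon),\qquad S_*^-(\varepsilon)=l_*(\varepsilon),\qquad W_{S_*}(\varepsilon)=x_\varepsilon-y_\varepsilon=\delta(\varepsilon).$$

*Thus $S_*$ has minimum spread among all functionals at every ε.*

(b) *If $S$ has minimum spread throughout an open interval, then $S^+=cu_*$ and $S^-=cl_*$ on that interval for some constant $c$.*

(c) *A functional with minimax generalized bias for every $\varepsilon\in(0,0.5)$ exists if and only if $L_1(l_*)=L_2(u_*)$ on $(0,0.5)$. In that case $S_*$ is one.*

(d) *If $F_0$ is normal, $q_t$ decreases strictly to 0.5, and no jump S-estimate has minimum spread at two values of $\varepsilon\in(0,0.5)$. For the logarithmic loss, no functional is minimax throughout an open interval.*

*Comparison with the Shorth.* Table 1 gives values at the normal model. As ε → 0, the spread of $S_*$ is asymptotic to $2.07\varepsilon$ and that of the Shorth to $2.33\varepsilon$. The last column is from Table 2 of Martin and Zamar (1993), whose M-estimates are required to be Fisher consistent.

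TABLE 1. *Spread and minimax logarithmic bias when $F_0$ is standard normal*

| ε | $q_\varepsilon$ | Spread of $S_*$ | Spread of Shorth | $B^*=\delta/2$ | Minimax M-estimate |
|---|---|---|---|---|---|
| 0.05 | 0.67 | 0.11 | 0.12 | 0.054 | 0.060 |
| 0.10 | 0.66 | 0.23 | 0.26 | 0.115 | 0.127 |
| 0.20 | 0.64 | 0.53 | 0.60 | 0.264 | 0.284 |
| 0.30 | 0.61 | 0.95 | 1.07 | 0.475 | 0.495 |
| 0.40 | 0.56 | 1.68 | 1.88 | 0.841 | 0.845 |

## 4. Bias robust estimates of scatter

Let $\mathcal F_\varepsilon(\mu,\Sigma)$ be the ε-contamination neighborhood of $N(\mu,\Sigma)$ in $\mathbb R^p$, with $\mu$ and the positive definite matrix $\Sigma$ unknown. A *scatter functional* $V$ maps distributions to nonnegative definite matrices. We define $S^+(\varepsilon)$ and $S^-(\varepsilon)$ as the supremum and infimum of

$$\{w'V(F)w/w'\Sigma w\}^{1/2}$$

over $w\ne0$, $\mu$, $\Sigma$ and $F\in\mathcal F_\varepsilon(\mu,\Sigma)$. Spread and generalized bias are then defined as before. In this setting $\delta$, $b_\varepsilon$ and $B^*$ denote the univariate normal values, and $A\preceq B$ means that $B-A$ is nonnegative definite.

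Let $T(r)$, $r\ge0$, be the total variation distance between $N(0,1)$ and $N(0,e^r)$. The two densities cross at $\pm a$, where $a^2=r/(1-e^{-r})$. With $c=ae^{-r/2}$,

$$T(r)=2[\Phi(a)-\Phi(c)],\qquad T'(r)=a\varphi(a)=c\varphi(c). \tag{8}$$

Hence $T$ is concave, and $T'$ decreases from $\varphi(1)\approx0.242$ to 0. By (3), $T(2\delta(\varepsilon))=\varepsilon/(1-\varepsilon)$.

*The matrix problem.* Let $\mathcal C(F)$ be the set of all $\Sigma$ such that $F\in\mathcal F_\varepsilon(\mu,\Sigma)$ for some $\mu$. To attain spread $\ell/2$ we need a matrix $V$ with

$$V\preceq\Sigma\preceq e^{\ell}V \tag{9}$$

for every $\Sigma\in\mathcal C(F)$. When $p=1$ it is enough that $\Sigma\preceq e^\ell\tilde\Sigma$ for every pair in $\mathcal C(F)$. This fails for $p\ge2$. For example, the three matrices

$$I+t\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad\theta=0,\ 2\pi/3,\ 4\pi/3,$$

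satisfy the pairwise condition with $\ell\sim\sqrt3\,t$ as $t\to0$, whereas (9) needs $\ell\sim2t$. We must therefore use the fact that all the compatible normal densities fit under $F/(1-\varepsilon)$ together.

THEOREM 3. *There is an absolute constant $\tau_1<1$ with the following property. Let $f_1,\dots,f_N$ be normal densities on $\mathbb R^p$, with arbitrary means and with covariance matrices $\Sigma_1,\dots,\Sigma_N$. Suppose that*

$$\int\max_i f_i\le1+T(\ell),\qquad T(\ell)\in[0,0.053]\cup[\tau_1,1).$$

*Then some $V$ satisfies (9) for all the $\Sigma_i$.*

In the lower range, $V$ is a multiple of the covariance matrix of the envelope $\max_if_i$. Once normalized, this envelope is the density of Shtarkov (1987). The theorem is analogous to the fact that segments minimize mean width among convex sets of given circumradius [Linhart (1977)].

Put $\varepsilon_1=\tau_1/(1+\tau_1)$. Let $V_\varepsilon(F)$ be the matrix of largest determinant that satisfies (9), with $\ell=2\delta(\varepsilon)$, for all $\Sigma\in\mathcal C(F)$. Set $V_\varepsilon(F)=0$ if $\mathcal C(F)$ is empty.

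THEOREM 4. *Let $p\ge1$ and $\varepsilon\in(0,0.05]\cup[\varepsilon_1,0.5)$.*

(a) *$V_\varepsilon$ is well defined and affine equivariant. Its spread is $\delta(\varepsilon)$, the minimum over all scatter functionals.*

(b) *For any $L_1$ and $L_2$, the minimax generalized bias over all scatter functionals is $B^*(\varepsilon)$. It is attained by $b_\varepsilon^2e^{2\delta(\varepsilon)}V_\varepsilon$.*

(c) *For the logarithmic loss, the minimax value $\delta(\varepsilon)/2$ is also attained by a Fisher consistent, affine equivariant functional.*

*For every other $\varepsilon\in(0,0.5)$, the minimum spread lies between $\delta(\varepsilon)$ and $2\delta(\varepsilon)$.*

## 5. Finite sample relevance

The functional $S_*$ can be evaluated at the empirical distribution $F_n$. For $V_\varepsilon$ we first replace $\mathcal C(F)$ by a confidence set.

Put $N=p(p+1)/2+1$ and $\gamma_n=n^{-1/2}\log n$. Let $\mathcal A$ be the class of sets defined by at most $N$ quadratic inequalities, strict or not. Let $\mathcal C_n$ consist of those $\Sigma$ for which, for some $\mu$,

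$$(1-\varepsilon)P_{\mu,\Sigma}(A)\le F_n(A)+\gamma_n\qquad\text{for all }A\in\mathcal A, \tag{10}$$

where $P_{\mu,\Sigma}$ is the normal law. For large $n$ define $\ell_n$ by $1+T(\ell_n)=(1+N\gamma_n)/(1-\varepsilon)$. Define $V_n$ in the same way as $V_\varepsilon$, using $\mathcal C_n$ and $\ell_n$.

THEOREM 5. (a) *Let Assumptions 0 and 1 hold. Then $\underline q=\inf_{q\in\mathcal Q}\min(q,1-q)$ is positive. If $F\in\mathcal F_\varepsilon(\mu,s)$, $\gamma>0$ and $\varepsilon'=\varepsilon+\gamma/\underline q<0.5$, then*

$$P_F\{l_*(\varepsilon')\le S_*(F_n)/s\le u_*(\varepsilon')\}\ge1-2e^{-n\gamma^2/2}.$$

(b) *Fix $p$ and $\varepsilon\in(0,0.05]\cup[\varepsilon_1,0.5)$. For large $n$, $V_n$ is well defined and affine equivariant, and $\ell_n=2\delta(\varepsilon)+O(\gamma_n)$. Moreover, $V_n\preceq\Sigma\preceq e^{\ell_n}V_n$ on an event whose probability tends to one, uniformly in $\mu$, $\Sigma$ and $F\in\mathcal F_\varepsilon(\mu,\Sigma)$.*

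## 6. Remaining questions

We expect Theorem 3 to hold for every $\ell$, but we have not proved this. For $p\ge2$ and $0.05<\varepsilon<\varepsilon_1$ the exact minimax bias therefore remains open. We have not computed $\varepsilon_1$. The restriction to 0.05 enters only through Lemma 3 below. We do not know whether one scatter estimate can have minimum spread for a whole interval of ε, and we make no claim that $V_n$ can be computed efficiently.

## 7. Proofs of lemmas and theorems

We write TV for total variation distance and $D(P\|Q)$ for Kullback–Leibler divergence. The density of $N(0,\kappa)$ is $\varphi_\kappa$. On positive definite matrices we use the metric

$$\operatorname{dist}(\Sigma,\tilde\Sigma)=\max_{w\ne0}|\log(w'\Sigma w/w'\tilde\Sigma w)|.$$

LEMMA 1. *If $h_1,h_2\ge0$ are integrable, even and nonincreasing on $[0,\infty)$, then $\int\max\{h_1(x),h_2(x-\mu)\}\,dx$ is smallest at $\mu=0$. Consequently*

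$$\mathrm{TV}(N(\mu,\Sigma),N(\tilde\mu,\tilde\Sigma))\ge T(\operatorname{dist}(\Sigma,\tilde\Sigma)). \tag{11}$$

PROOF. Each upper level set of the maximum is a union of two intervals. Its measure is least when they are concentric. For (11), project on a direction attaining the distance and use $\int\max(f,\tilde f)=1+\mathrm{TV}$. □

PROOF OF THEOREM 1. If $k$ is admissible in (3), some $F$ belongs to both $\mathcal F_\alpha(0,1)$ and $\mathcal F_\beta(0,k)$. Then $k\,l(\beta)\le S(F)\le u(\alpha)$, so (4) is necessary.

For sufficiency we use the device of McShane's extension theorem. Put

$$S(F)=\inf\{u(\alpha)s:\ \alpha\in E,\ F\in\mathcal F_\alpha(\mu,s)\text{ for some }\mu\},$$

with $S(F)=0$ if the set is empty. This functional is equivariant and has $S^+\le u$. If $F$ lies in both $\mathcal F_\alpha(\mu,s)$ and $\mathcal F_\beta(\tilde\mu,\tilde s)$, Lemma 1 gives $\tilde s/s\le K(\alpha,\beta)$. By (4), $u(\alpha)s\ge l(\beta)\tilde s$. Hence $S^-\ge l$. □

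PROOF OF THEOREM 2. (a) By (5), $G(x_t)-G(y_t)=t/(1-t)$. Taking Stieltjes differentials gives $g(x_t)\,d(x_t-y_t)=(1-t)^{-2}dt$. Adding the integrands in (6), we obtain

$$\log[u_*(t)/l_*(t)]=x_t-y_t. \tag{12}$$

Define

$$\xi(q,t)=G^{-1}\Big(\frac q{1-t}\Big),\qquad\zeta(q,t)=G^{-1}\Big(\frac{q-t}{1-t}\Big),$$

where $G^{-1}$ is $-\infty$ at arguments $\le0$ and $+\infty$ at arguments $\ge1$. Thus $\xi(q_t,t)=x_t$ and $\zeta(q_t,t)=y_t$.

Let $F\in\mathcal F_\varepsilon(\mu,s)$. Every interval of half-length $se^z$ has probability at most $\varepsilon+(1-\varepsilon)G(z)$. The one centered at $\mu$ has probability at least $(1-\varepsilon)G(z)$. Therefore

$$\zeta(q,\varepsilon)\le\log[R_q(F)/s]\le\xi(q,\varepsilon),\qquad q\in\mathcal Q. \tag{13}$$

The denominator in (7) is $e^{\xi(q,\alpha)}$, so the choice $\alpha=\varepsilon$ gives $S_*(F)\le su_*(\varepsilon)$. To deduce $S_*(F)\ge sl_*(\varepsilon)$ from (13), it suffices to find, for each $\alpha$, some $q\in\mathcal Q$ with

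$$\xi(q,\alpha)-\zeta(q,\varepsilon)\le\log u_*(\alpha)-\log l_*(\varepsilon). \tag{14}$$

We have

$$\partial_t\xi=\frac{G(\xi)}{(1-t)g(\xi)},\qquad\partial_t\zeta=-\frac{1-G(\zeta)}{(1-t)g(\zeta)}.$$

By log-concavity, $G/g$ is nondecreasing and $(1-G)/g$ is nonincreasing. So both derivatives are nondecreasing in $q$. At $q=q_t$ they equal $(\log u_*)'(t)$ and $(\log l_*)'(t)$.

If $\alpha\le\varepsilon$, let $\tau$ maximize $q_t$ on $[\alpha,\varepsilon]$. Otherwise let $\tau$ minimize $q_t$ on $[\varepsilon,\alpha]$. Take $q=q_\tau$. In both cases $q<1-t$ for $t$ between $\tau$ and $\alpha$, and $q>t$ for $t$ between $\tau$ and $\varepsilon$. Integration from $\tau$ gives, again in both cases,

$$\xi(q,\alpha)-x_\tau\le\log\frac{u_*(\alpha)}{u_*(\tau)},\qquad\zeta(q,\varepsilon)-y_\tau\ge\log\frac{l_*(\varepsilon)}{l_*(\tau)}.$$

Subtracting and using (12) proves (14).

For $\Delta>0$ the ratio $g(z-\Delta)/g(z)$ increases strictly in $z$. So the integral in (3) at $k=e^\Delta$ is

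$$H(\alpha,\beta,\Delta)=\sup_z\{(1-\alpha)G(z)+(1-\beta)[1-G(z-\Delta)]\}. \tag{15}$$

At $(\varepsilon,\varepsilon,x_\varepsilon-y_\varepsilon)$, with $\varepsilon>0$, the unique maximizer is $x_\varepsilon$ and $H=1$. Hence $\delta(\varepsilon)\ge x_\varepsilon-y_\varepsilon$. By (12) and Theorem 1, both bounds on $S_*$ must then be exact. Fisher consistency is the case $\varepsilon=0$ of these bounds, and equivariance is clear.

(b) The function $H$ is nondecreasing in $\Delta$. Near $(\varepsilon,\varepsilon,\delta(\varepsilon))$ the maximizer in (15) is unique, finite and continuous, so $H$ is continuously differentiable there. At that point

$$\partial_\alpha H=-G(x_\varepsilon),\qquad\partial_\Delta H=(1-\varepsilon)g(y_\varepsilon)>0.$$

By the implicit function theorem, $\log K$ is continuously differentiable near $(\varepsilon,\varepsilon)$. Its derivative in the first argument at that point is $(\log u_*)'(\varepsilon)$.

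If $S$ has minimum spread at $\alpha$ and $\beta$, then (4) gives

$$\frac{K(\alpha,\beta)}{K(\beta,\beta)}\le\frac{S^+(\alpha)}{S^+(\beta)}\le\frac{K(\alpha,\alpha)}{K(\beta,\alpha)}.$$

Letting $\alpha\to\beta$ shows that $\log S^+$ is differentiable, with derivative $(\log u_*)'$. So $S^+=cu_*$, and then $S^-=cl_*$.

(c) A functional that is minimax for every ε has minimum spread. It also satisfies $S^-\le1\le S^+$ and $L_1(S^-)=L_2(S^+)$. Apply (b), and let $\varepsilon\to0$ to see that $c=1$. The converse follows from (a).

(d) Here $\log g(z)=z-e^{2z}/2$ up to a constant. Put $a=e^{x_t}$, $c=e^{y_t}$ and $\delta=\delta(t)$. Then $a^2-c^2=2\delta$, whence $a^2+c^2=2\delta\coth\delta>2$. Differentiating $g(x_t)=g(y_t)$ gives $(a^2-1)x_t'=-(1-c^2)y_t'$, so $x_t'+y_t'<0$.

Thus $G(x_t)+G(y_t)-1$ decreases strictly. It tends to 0 as $t\to0.5$, so it is positive. The same is then true of

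$$2q_t-1=(1-t)[G(x_t)+G(y_t)-1].$$

The spread of $R_q$ is $\xi(q,\varepsilon)-\zeta(q,\varepsilon)$, as contamination at $\mu$ and far from $\mu$ shows. Its derivative in $q$ vanishes only at $q_\varepsilon$. This proves the claim about jump S-estimates.

Finally, $G(x_t)>1-G(y_t)$ shows that $u_*l_*$ increases strictly. A functional that is minimax for the logarithmic loss has $S^+S^-=1$. By (b) this cannot hold on an open interval. □

Three lemmas are needed for Theorem 3. Part (a) of the first is an explicit bound of the kind studied by Devroye, Mehrabian and Reddad (2018).

LEMMA 2. *Let $P,Q$ be nonsingular normal laws. Put $Z=dQ/dP$, $J=D(P\|Q)+D(Q\|P)$, $\omega=(1+5J/16)^{1/2}$ and*

$$\Gamma(v)=e^{-v/2}[\min(1,e^v)-E_P\min(Z,e^v)].$$

*Then $\Gamma\ge0$, $\Gamma$ is nonincreasing on $[0,\infty)$, and:*

(a) *if $\tau=\mathrm{TV}(P,Q)<0.4$, then $J\le20\tau^2/(1-25\tau^2/4)$;*

(b) *for $\beta>0$, $\displaystyle\int e^{-\beta|v|}\Gamma(v)\,dv\ge\frac J{2\omega^2+\beta\omega\sqrt{5J}}$.*

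PROOF. Jensen's inequality gives $\Gamma\ge0$. For $v\ge0$ we have $\Gamma(v)=e^{-v/2}E_P(Z-e^v)_+$, which is nonincreasing. Also

$$\Gamma(v)=e^{-|v|/2}-E_P[Z^{1/2}e^{-|v-\log Z|/2}].$$

Hence the Fourier transform of $\Gamma$ is

$$\hat\Gamma(s)=\frac{1-A(s)}{w},\qquad w=\tfrac14+s^2,\quad A(s)=E_PZ^{1/2+is}.$$

After an affine map, $P$ is standard and $Q$ is a product of laws $N(\mu_k,\lambda_k)$. With $z=\frac12+is$, the $k$th factor of $A(s)$ is

$$A_k=\lambda_k^{-z/2}(1-z+z/\lambda_k)^{-1/2}\exp\Big\{-\frac{w\mu_k^2}{2[(1-z)\lambda_k+z]}\Big\}.$$

Put $X_k=w(\lambda_k-1)^2/\lambda_k$ and $Y_k=w\mu_k^2(1+1/\lambda_k)$. Since $|(1-z)\lambda_k+z|^2=\lambda_k(1+X_k)$,

$$|A_k|^{-4}=(1+X_k)\exp\{Y_k/(1+X_k)\}\ge1+X_k+Y_k.$$

Now $\sum(X_k+Y_k)=2wJ$, so $|A(s)|\le(1+2wJ)^{-1/4}$. Comparing logarithmic derivatives shows that $(1+x)^{-1/4}\le(1+3x/8)/(1+5x/8)$ for $x\ge0$. Therefore

$$\operatorname{Re}\hat\Gamma(s)\ge\frac{J/2}{\omega^2+5Js^2/4}. \tag{16}$$

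Fourier inversion gives $\tau=\Gamma(0)\ge\omega^{-1}\sqrt{J/20}$, which rearranges to (a). The integral in (b) is the mean of $\operatorname{Re}\hat\Gamma$ under the Cauchy law with scale $\beta$. Under that law, $1/(\omega^2+b^2s^2)$ has mean $1/[\omega(\omega+b\beta)]$ for $b\ge0$. So (16) gives (b). □

The next lemma is sharp: equality holds for $\mu=0$ and $\Sigma=\operatorname{diag}(e^\ell,1,\dots,1)$.

LEMMA 3. *Let $P=N(0,I)$ and $Q=N(\mu,\Sigma)$, and let $\lambda_1$ be the largest eigenvalue of $\Sigma$. If $\mathrm{TV}(P,Q)\le T(\ell)\le0.053$, then*

$$2D(P\|Q)+1-1/\lambda_1\le\ell.$$

PROOF. Rotate so that $\Sigma=\operatorname{diag}(\lambda_k)$. By (8), $T(0.22)\ge0.22\,T'(0.22)>0.053$. So $\ell<0.22$, and (11) gives $|\log\lambda_k|\le\ell$.

The contributions of coordinate $k$ to $2D(P\|Q)$ and to $J$ are

$$D_k=\log\lambda_k+\lambda_k^{-1}-1+\mu_k^2/\lambda_k,\qquad J_k=\cosh(\log\lambda_k)-1+\tfrac12\mu_k^2(1+\lambda_k^{-1}).$$

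The terms in $\mu_k^2$ are in the ratio $2/(1+\lambda_k)$. The other terms vanish at $\lambda=1$, and their derivatives are in the ratio $2/(1+\lambda)$. Since $2/(1+e^{-0.22})<1.11$, this and Lemma 2(a) give

$$D_k\le1.11J_k,\qquad\sum J_k\le20.36\,T(\ell)^2<0.0572. \tag{17}$$

If $\lambda_1\le1$, the quantity to be bounded is at most $\sum D_k\le23\,T(\ell)^2$. This is at most $\ell$, because $T(\ell)\le\min(0.053,\ell/4)$.

Now let $r=\log\lambda_1>0$, $\eta=\ell-r$ and $d=|\mu_1|/\sqrt{\lambda_1}$. We must show that

$$d^2+\sum_{k\ge2}D_k\le\eta. \tag{18}$$

Take $a$ and $c$ from (8). By concavity of $T$,

$$\mathrm{TV}(P,Q)-T(r)\le T'(r)\,\eta. \tag{19}$$

*The first mean.* We may take $\mu_1\ge0$. The event $\{x_1>0\}$ gives $\Phi(d)\le0.553$, so $d^2<0.018$. Put $\Omega(b,m)=\Phi(b+m)+\Phi(b-m)-1$. Then

$$\Omega(b,0)-\Omega(b,m)=2\varphi(b)\int_0^m e^{-x^2/2}\sinh(bx)\,dx.$$

For $m\ge0$ this is at least $b\varphi(b)(m^2-m^4/4)$. It is at most $b\varphi(b)m^2$ when $b^2\le3$, because $\sinh y\le ye^{y^2/6}$.

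Take $m=2d\sqrt{\lambda_1}$. The event $\{|x_1+m|\le a\}$ has probability $\Omega(a,m)$ under $P$ and $\Omega(c,3d)$ under $Q$. Since $a^2<3$, (8) and (19) yield

$$\eta\ge9d^2-\tfrac{81}4d^4-4e^{0.22}d^2\ge3.65\,d^2. \tag{20}$$

*The other coordinates.* Apply Lemma 1 for each fixed $(x_2,\dots,x_p)$. It shows that replacing $\mu_1$ by 0 does not increase $\mathrm{TV}(P,Q)$. Let $\Gamma$, $J$ and $\omega$ now refer to coordinates $2,\dots,p$, and put $h=r/2$. The likelihood ratio of the centered first coordinate at $t$ is $e^{-v(t)}$, where $v(t)=h(1-t^2/a^2)$. Conditioning on $t$ in the formula $\mathrm{TV}=1-E_P\min(1,dQ/dP)$ gives

$$\begin{aligned}\mathrm{TV}(P,Q)-T(r)&\ge\int\varphi(t)e^{-v(t)/2}\,\Gamma(v(t))\,dt\\&=\frac{T'(r)}h\int_{-\infty}^h(1-v/h)^{-1/2}e^{(v/2)\coth h}\,\Gamma(v)\,dv.\end{aligned}$$

Put $\beta=(h^{-1}+\coth h)/2$, so that $\beta\ge1/h$. In the last integral, the factor multiplying $\Gamma$ is at least $e^{\beta v}$ for $v<0$ and at least 1 on $[0,h)$. Since $\Gamma$ is nonnegative and nonincreasing on $[0,\infty)$, and $1/\beta\le h$,

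$$\int_0^h\Gamma(v)\,dv\ge\int_0^\infty e^{-\beta v}\Gamma(v)\,dv.$$

Lemma 2(b) and (19) therefore give

$$J\le\eta\,(\omega^2r+h\beta\omega\sqrt{5J}).$$

By (17), $r^2/2+J<0.0572$. Also $h\beta\le1+h^2/6<1.003$. So $\omega^2$ and $h\beta\omega$ are both below 1.018. By the Cauchy–Schwarz inequality,

$$r+\sqrt{5J}\le\{7(r^2/2+J)\}^{1/2}<0.633.$$

Hence $\sum_{k\ge2}D_k\le1.11\times1.018\times0.633\,\eta\le0.716\,\eta$. By (20), $d^2\le0.274\,\eta$. These two bounds prove (18). □

LEMMA 4. *Let $M$ be the maximum of finitely many normal densities $f_i$ with covariance matrices $\Sigma_i$. Define $\ell$ by $\int M=1+T(\ell)$, and put $\kappa=e^\ell$. Let $z=\int xM\big/\int M$ and*

$$C=\int(x-z)(x-z)'M(x)\,dx,\qquad\nu=\int t^2\max\{\varphi(t),\varphi_\kappa(t)\}\,dt.$$

(a) *$C\succeq(\nu/\kappa)\Sigma_i$ for every $i$.*

(b) *If $T(\ell)\le0.053$, then $C\preceq\nu\Sigma_i$ for every $i$.*

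PROOF. The case $\ell=0$ is trivial. By affine equivariance, it suffices to take $f_i$ standard normal and to bound $C_{11}$. Write $x=(t,y)$ with $y\in\mathbb R^{p-1}$, and put $m(t)=\int M(t,y)\,dy$. Then $m\ge\varphi$.

(a) By (11), $\Sigma_k^{-1}\preceq\kappa I$ for every $k$. So $e^{\kappa t^2/2}f_k(z_1+t,y)$ is convex in $t$. Maxima and integrals preserve convexity. Hence, with

$$\bar m(t)=\tfrac12[m(z_1+t)+m(z_1-t)],$$

the ratio $\bar m/\varphi_{1/\kappa}$ is even and convex, and thus nondecreasing in $|t|$.

Let $m_0=\max(\varphi,\varphi_{1/\kappa})$, which has the same integral as $\bar m$. Let $\pm c$ be the crossing points of $\varphi$ and $\varphi_{1/\kappa}$. We claim that

$$\int_{|t|>b}\bar m\ge\int_{|t|>b}m_0\qquad\text{for all }b\ge0. \tag{21}$$

For $b\ge c$ this follows from $m\ge\varphi$, since a centered interval has the largest normal probability among intervals of its length. The case $b=c$ gives $\int_{-c}^c\bar m\le\int_{-c}^c\varphi_{1/\kappa}$. By monotonicity of the ratio, the same inequality holds on $[-b,b]$ for $b<c$. This proves (21). Integrating (21) against $2b\,db$ gives $C_{11}\ge\int t^2m_0=\nu/\kappa$.

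(b) Let $\sigma$ be a uniform random sign. Let $Y$ be an independent standard normal vector in $\mathbb R^{p-1}$, with density $\phi$. For $0<\rho<1$ define

$$U_\rho h(\sigma,y)=E\,h\big(\sigma\tilde\sigma,\ \rho y+\sqrt{1-\rho^2}\,Y\big),$$

where $\tilde\sigma$ is a sign of mean $\rho$, independent of $Y$, and the expectation is over $(\tilde\sigma,Y)$. The hypercontractive inequality for this product space [Bonami (1970), Nelson (1973), Beckner (1975)] states that

$$\|U_\rho h\|_b\le\|h\|_a\qquad\text{if }a>1\text{ and }b-1=(a-1)/\rho^2.$$

Apply it to $h=e^{\psi/a}$, use Jensen's inequality, and let $a\to\infty$. By Fatou's lemma we obtain its familiar exponential form

$$E\exp(\rho^{-2}U_\rho\psi)\le(Ee^\psi)^{1/\rho^2}, \tag{22}$$

valid when $\psi$ and $e^\psi$ are integrable.

For $t>0$ put

$$\psi_{k,t}(\sigma,y)=\log\frac{f_k(\sigma t,\sigma y)}{\varphi_\kappa(t)\phi(y)},\qquad\psi_t=\max_k\psi_{k,t},\qquad\Lambda(t)=Ee^{\psi_t}=\frac{m(t)+m(-t)}{2\varphi_\kappa(t)}.$$

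Each $\psi_{k,t}$ is a constant $c_k$ plus a fixed linear combination of

$$t^2,\qquad t\sigma,\qquad ty_j,\qquad\sigma y_j,\qquad y_jy_l-1_{\{j=l\}}.$$

The unknown mean of $f_k$ produces the terms $t\sigma$ and $\sigma y_j$. Replacing $t$ by $\rho t$ and then applying $U_\rho$ multiplies all five kinds of term by $\rho^2$. Thus

$$U_\rho\psi_{k,\rho t}=\rho^2\psi_{k,t}+(1-\rho^2)c_k.$$

To find $c_k$, set $t=0$ and take expectations:

$$2c_k=\ell-[\,2D(f_i\|f_k)+1-(\Sigma_k^{-1})_{11}\,].$$

We have $\mathrm{TV}(f_i,f_k)\le T(\ell)$, and $(\Sigma_k^{-1})_{11}$ is at least the reciprocal of the largest eigenvalue of $\Sigma_k$. So Lemma 3 gives $c_k\ge0$. It follows that $\psi_t\le\rho^{-2}U_\rho\psi_{\rho t}$, and (22) yields

$$\Lambda(t)\le\Lambda(\rho t)^{1/\rho^2}. \tag{23}$$

Let $t_0=\inf\{t>0:\Lambda(t)\le1\}$. By (23), $\Lambda\le1$ beyond $t_0$. Since $m\ge\varphi$, the even function

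$$e(t)=\tfrac12[m(t)+m(-t)]-\max\{\varphi(t),\varphi_\kappa(t)\}$$

is nonnegative for $|t|<t_0$ and nonpositive for $|t|>t_0$. Its integral is zero. Hence $\int t^2e(t)\,dt\le0$, including the case $t_0=\infty$, in which $e$ vanishes. Therefore $C_{11}\le\int t^2m(t)\,dt\le\nu$. □

PROOF OF THEOREM 3. In the lower range, decrease $\ell$ until $\int\max f_i=1+T(\ell)$, and take $V=C/\nu$ from Lemma 4.

For the upper range we prove the conclusion for all sufficiently large $\ell$. Every constant and limit below is uniform in $p$, $N$ and the densities. Number the densities so that $r=\operatorname{dist}(\Sigma_1,\Sigma_2)$ is the largest pairwise distance. By (11), $r\le\ell$. If $r\le\ell/2$, take $V=e^{-r}\Sigma_1$.

Suppose then that $r>\ell/2$, and put $\Delta=T(\ell)-T(r)$. By (11), for each $i$,

$$\int(f_i-\max(f_1,f_2))_+\le\Delta\le1-T(r).$$

One of $\Sigma_1,\Sigma_2$ is at distance at least $r/2$ from $\Sigma_i$. Say it is $\Sigma_2$, and put $\tau=\mathrm{TV}(f_i,f_1)$. Pointwise,

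$$(f_i-f_1)_+\le(f_i-\max(f_1,f_2))_++\min(f_i,f_2).$$

So $\tau\le[1-T(r)]+[1-T(r/2)]$, which tends to 0 as $\ell\to\infty$.

Choose coordinates in which $f_1$ is standard and $f_i$ is a product of laws $N(\mu_k,\lambda_k)$. For small $\tau$, Lemma 2(a) gives $\sum[(\lambda_k-1)^2+\mu_k^2]=O(\tau^2)$. Therefore

$$\int\frac{(f_i-f_1)^2}{f_1}=\prod_k\frac{\exp\{\mu_k^2/(2-\lambda_k)\}}{\{1-(\lambda_k-1)^2\}^{1/2}}-1=O(\tau^2).$$

The set $\{f_2>f_1\}$ has $f_1$-probability at most $\int\min(f_1,f_2)\le1-T(r)$. By the Cauchy–Schwarz inequality,

$$\tau\le\Delta+\int_{\{f_2>f_1\}}|f_i-f_1|\le\Delta+O(\tau)\sqrt{1-T(r)}.$$

For large $\ell$ this gives $\tau\le2\Delta$. Since $T'(0)>1/5$ and $\tau$ is small, (11) then gives $\operatorname{dist}(\Sigma_i,\Sigma_1)\le5\tau\le10\Delta$.

Thus every $\Sigma_i$ is within $10\Delta$ of $\Sigma_1$ or of $\Sigma_2$. Diagonalize these two matrices simultaneously, and let $V_0$ be their entrywise minimum in those coordinates. Both lie between $V_0$ and $e^rV_0$. Hence $V=e^{-10\Delta}V_0$ satisfies

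$$V\preceq\Sigma_i\preceq e^{r+20\Delta}V\qquad\text{for all }i.$$

Finally, $\Delta\le T'(r)(\ell-r)\le(\ell-r)/20$ for large $\ell$, so $r+20\Delta\le\ell$. □

PROOF OF THEOREM 4. Write $\delta=\delta(\varepsilon)$. The neighborhoods of $N(0,I)$ and $N(0,\operatorname{diag}(e^{2\delta},1,\dots,1))$ intersect. So every scatter functional has $S^+\ge e^\delta S^-$. Its spread is thus at least $\delta$, and its generalized bias is at least $B^*(\varepsilon)$.

If $F$ lies in the neighborhoods of $f_1,\dots,f_N$, then $F$ dominates the measure with density $(1-\varepsilon)\max f_i$. Hence

$$\int\max f_i\le1/(1-\varepsilon)=1+T(2\delta).$$

For $\varepsilon\le0.05$ we have $T(2\delta)\le1/19<0.053$. In both ranges, Theorem 3 shows that the compact convex sets

$$\{V:\ e^{-2\delta}\Sigma\preceq V\preceq\Sigma\},\qquad\Sigma\in\mathcal C(F),$$

have the finite intersection property. Their intersection is therefore nonempty. The strictly concave function $\log\det$ has a unique maximizer on it, and uniqueness gives affine equivariance. By construction $V_\varepsilon$ has $e^{-\delta}\le S^-\le S^+\le1$. This proves (a) and (b).

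For (c), take $e^\delta V_\varepsilon$ and redefine it to be $\tilde\Sigma$ whenever $F=N(\tilde\mu,\tilde\Sigma)$. Suppose such an $F$ lies in $\mathcal F_\varepsilon(\mu,\Sigma)$. Comparing the tails and the maxima of the projected densities gives $\Sigma\preceq\tilde\Sigma\preceq(1-\varepsilon)^{-2}\Sigma$. Moreover,

$$-2\log(1-\varepsilon)\le\frac{2\varepsilon}{1-\varepsilon}=2T(2\delta)\le\delta.$$

So the logarithmic bias is still at most $\delta/2$.

For arbitrary ε, (11) shows that $\mathcal C(F)$ has diameter at most $2\delta$. Any choice of a member of $\mathcal C(F)$ thus has spread at most $2\delta$. □

PROOF OF THEOREM 5. (a) The function $q_t$ is continuous, takes values in $(0,1)$ and tends to 0.5 as $t\to0.5$. So $\underline q>0$.

Massart's (1990) inequality states that $P\{\sup|F_n-F|>x\}\le2e^{-2nx^2}$. Thus, with the stated probability, $|F_n(I)-F(I)|\le\gamma$ for all intervals $I$. Work on this event, and let $q\in\mathcal Q$.

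An interval of $F_{\mu,s}$-probability $q/(1-\varepsilon')$ has $F_n$-probability at least $(1-\varepsilon)q/(1-\varepsilon')-\gamma\ge q$. Conversely, if $F_n(I)\ge q$, then

$$F_{\mu,s}(I^c)\le\frac{1-q+\gamma}{1-\varepsilon}\le\frac{1-q}{1-\varepsilon'}.$$

So $F_n$ satisfies (13) with $\varepsilon'$ in place of $\varepsilon$. The bounds on $S_*$ in Theorem 2(a) were derived from (13) alone.

(b) For large $n$, $T(\ell_n)$ is in the range covered by Theorem 3. Take any $N$ members of $\mathcal C_n$, with normal densities $f_i$ satisfying (10). Partition $\mathbb R^p$ according to which $f_i$ is largest, breaking ties by index. The cells belong to $\mathcal A$, so summing (10) gives $\int\max f_i\le1+T(\ell_n)$.

By Theorem 3, any $N$ of the sets $\{V:e^{-\ell_n}\Sigma\preceq V\preceq\Sigma\}$, $\Sigma\in\mathcal C_n$, have a common point. They are compact and convex in a space of dimension $N-1$. By Helly's theorem they all have a common point, so $V_n$ is well defined. It is equivariant because $\mathcal A$ is affine invariant. The expansion of $\ell_n$ follows from $T'>0$.

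The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension. By the inequality of Vapnik and Chervonenkis (1971), the probability that $\sup_{\mathcal A}|F_n-F|>\gamma_n$ is at most a polynomial in $n$ times $e^{-n\gamma_n^2/8}$, uniformly in $F$. This tends to zero. On the complementary event the true $\Sigma$ belongs to $\mathcal C_n$, and hence $V_n\preceq\Sigma\preceq e^{\ell_n}V_n$. □
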